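# A Sharp Noise Threshold for Learning Safe Calibration Sets under Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective conformal prediction calibrates a target gene on the interventions that do not affect it. These are identified from a perturbation screen, in which every intervention–gene test has a fixed chance of error. We ask how noisy the tests can be before a large screen stops being a substitute for knowing the causal graph. Let the tests have false-positive rate at most $u$ and power at least $v$, and let the unknown graph have in-degree at most $d$. For screens with many more genes than interventions, we prove that oracle calibration is asymptotically attainable for every graph and target if and only if
$$v\log\frac vu+(1-v)\log\frac{1-v}{1-u}\ \ge\ \log d .$$
When this holds, we give a procedure that attains it with finite-sample coverage. The procedure needs no external contamination bound and may use the same data for selection and calibration. When it fails, every valid procedure has instances on which, with constant probability, its interval exceeds the oracle's by an arbitrarily large factor.

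## 1 Introduction

Split conformal prediction turns exchangeable calibration scores into a prediction interval with finite-sample coverage (Vovk et al., 2005). Under interventions, the exchangeable scores for a target come from its *safe* interventions, those that are not its causal ancestors. Asiaee, Aryan and Long (2026) propose to learn only these labels, and they bound the coverage lost when a fraction $\delta$ of the selected set is unsafe. Their bound on $\delta$ vanishes when the individual tests stop making errors. They leave a deployable high-confidence bound on $\delta$ open.

**Motivating application: wide, shallow screens.** A screen can grow by adding perturbations while the number of cells per perturbation stays fixed. Each test then remains as noisy as before. Does the screen nevertheless become accurate enough to calibrate as if the graph were known?

Two effects compete. An intervention that reaches the target along a path of length $k$ changes $k$ intermediate genes, so it leaves $k$ pieces of evidence. But up to $d^k$ such paths lead into the target, and a safe intervention can imitate one by chance. The paths are also unknown, and must be found in the same noisy data.

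**Contributions.**

1. **An exact threshold.** Oracle calibration and consistent recovery of the safe set are both possible precisely when one test carries Kullback–Leibler divergence at least $\log d$. The critical case is included.
2. **A deployable correction.** We give an explicit high-probability bound on the number of wrong labels. It yields finite-sample coverage under arbitrary dependence between the screen and the scores.
3. **Impossibility for all procedures.** Below the threshold, two nearly identical laws of the whole data set can have very different safe quantiles. This rules out weighting and deconvolution as well as selection.
4. **Rates and algorithms.** Above the threshold, we bound the minimax label error by two powers of the screen size, whose exponents agree to first order at the threshold. For independent errors at known rates, a polynomial-time algorithm succeeds everywhere above it.

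**Organization.** After reviewing earlier work (Section 2) and fixing the model (Section 3), we state the threshold (Section 4), the algorithms (Section 5) and their guarantees (Section 6). Section 7 evaluates the threshold numerically. The Supplementary Material contains the proofs.

## 2 Related Work

**Conformal prediction under contamination.** Clarkson et al. (2024) study coverage under Huber contamination, and Zhang et al. (2026) study interval length. Wang (2026) analyzes trimming, with numerical certificates that require independent audit information. Sesia et al. (2025) correct for noisy labels by inverting a noise model. Our procedure uses no audited labels and only bounds on the error rates.

**Learning ancestral relations.** Algorithms based on noisy path queries make each answer reliable by repetition or more samples (Wang and Honorio, 2016; Bello and Honorio, 2018), as does the method of Panayiotou and Şimşek (2026). We see each answer once. Such persistent errors have been studied for total orders (Braverman and Mossel, 2008).

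**Detecting a path.** The closest mathematical precedent is Arias-Castro et al. (2008). For one Gaussian observation on a *known* binary tree, they show that a path of mean $\mu$ can be detected reliably exactly when $\mu^2/2\ge\log 2$. They also treat exponential families. Our constant has the same origin, the non-degeneracy criterion for multiplicative cascades (Kahane and Peyrière, 1976). We add two things. The threshold remains attainable on an arbitrary *unknown* graph, with up to $e^{o(n)}$ genes for $n$ interventions and with dependent errors. It also limits *calibration*, although a calibration procedure can pool all interventions without classifying any.

**Borrowed techniques.** We use likelihood maximization under bounded label noise (cf. Massart and Nédélec, 2006), the spine argument of Lyons (1997), and the smoothing operation behind smooth sensitivity (Nissim et al., 2007). Our lower bound with independent scores exhibits a failure of mixture irreducibility in the sense of Scott et al. (2013).

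## 3 Noisy Screens and Selective Conformal

Let $G$ be a directed acyclic graph on $p$ genes with in-degree at most $d$, where $d\ge2$. Write $Z_{a,j}=\mathbf 1\{j\in\mathrm{desc}(a)\}$, with $Z_{a,a}=1$. The calibration interventions form a set $\mathcal A\subseteq[p]$ of size $n$. Those that affect gene $j$ form
$$A_j=\{a\in\mathcal A:Z_{a,j}=1\}.$$
Fix a target $i$. Its safe set is $\mathcal A\setminus A_i$, of size $m$.

### 3.1 The screen

The screen is a binary $n\times p$ matrix $X$, with $X_{a,j}=1$ when gene $j$ is called differentially expressed under $a$. Fix $0<u<v<1$.

**Assumption 1 (Bounded test errors).** Given all other entries of $X$, the probability that $X_{a,j}=1$ is at most $u$ if $Z_{a,j}=0$, and at least $v$ if $Z_{a,j}=1$.

This is a conditional version of the detectability assumption of Asiaee et al., with $u=\epsilon_{\rm fp}$ and $v=1-\epsilon_{\rm fn}$. We call the screen *homogeneous* if its entries are independent and the probabilities equal $u$ and $v$. The parameters $d,u,v$ are known.

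Let $\mathrm{kl}(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$, and put
$$D=\mathrm{kl}(v,u),\qquad \ell(1)=\frac vu,\qquad \ell(0)=\frac{1-v}{1-u}.$$

### 3.2 Scores and the oracle

Each $a\in\mathcal A$ has a score $R_a$ for target $i$. A safe test intervention has score $R^\star$.

**Assumption 2 (Selective exchangeability).** The scores $\{R_a:a\notin A_i\}$ and $R^\star$ are exchangeable.

The other scores, and the dependence between scores and screen, are unrestricted. A *procedure* maps $X$ and the calibration scores to a possibly randomized half-width $\hat q$. Its coverage is $\mathbb P(R^\star\le\hat q)$. The oracle half-width $\hat q^{\rm oracle}$ is the $\lceil(1-\alpha)(m+1)\rceil$-th smallest safe score. An order statistic beyond the sample size is $\infty$.

To measure efficiency, fix $\alpha,\pi_0\in(0,1)$. Let $\mathcal M_{n,p}$ contain all models above in which $m\ge\pi_0n$, the safe scores are i.i.d. from a continuous distribution $F$, and $R^\star\sim F$ is independent of the data. The minimax calibration error is
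$$\mathcal R_{n,p}=\inf_{\hat q}\ \sup_{\mathcal M_{n,p}}\ \mathbb E\,\big|F(\hat q)-(1-\alpha)\big| .$$
The oracle's error is $O(n^{-1/2})$.

## 4 The Threshold: Oracle Calibration from Noisy Tests

**Theorem 1 (Sharp threshold).** Fix $d,u,v,\alpha,\pi_0$ and let $n\to\infty$.

**(a)** If $D\ge\log d$ and $\log p=o(n)$, then $\mathcal R_{n,p}\to0$. This is achieved by a procedure with coverage at least $1-\alpha$ for every $n$ under Assumptions 1–2.

**(b)** If $D<\log d$ and $p/n^{1+1/d}\to\infty$, then $\liminf\mathcal R_{n,p}>0$. Moreover, there is $\zeta_0>0$ such that, for every $M\ge2$, every procedure with coverage at least $1-\alpha$ throughout $\mathcal M_{n,p}$ satisfies
$$\sup_{\mathcal M_{n,p}}\mathbb P\big(\hat q\ge M\hat q^{\rm oracle}\big)\ge\zeta_0-o(1).$$

Part (b) remains true if $\mathcal M_{n,p}$ is restricted to either **(i)** homogeneous screens or **(ii)** scores independent of the screen.

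**Remark 1 (The two restrictions cannot be combined).** Put $Y_{a,j}=(v-X_{a,j})/(v-u)$. Under both (i) and (ii), the ratio $\sum_aY_{a,i}\mathbf 1\{R_a\le t\}/\sum_aY_{a,i}$ estimates $F(t)$ consistently at any noise level. This is the usual label-noise inversion. Thus part (b) does not follow from the impossibility of classifying interventions. It shows that below the threshold the inversion cannot be made robust, either to data reuse or to errors that are merely bounded.

## 5 Algorithms

For a set $U$ of genes and an integer $1\le\tau\le|U|$, define the *vote*
$$Q(U,\tau)=\Big\{a\in\mathcal A:\sum_{j\in U}X_{a,j}\ge\tau\Big\}.$$
Both algorithms take a depth $k\ge1$ and estimate $A_i$ by a union of votes.

### 5.1 Descendant discovery via path votes

> **Algorithm 1.**
> 1. Let $\mathcal H$ contain all unions of at most $2d^k$ votes $Q(U,\tau)$ with $U\subseteq[p]\setminus\{i\}$ and $|U|\le k$, including the empty union.
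> 2. Return a set $\hat A\in\mathcal H$ that maximizes $\prod_{a\in\hat A}\ell(X_{a,i})$.

The other genes propose candidates, and the target's own column chooses among them.

**Complexity.** Exhaustive search takes time $np^{O(kd^k)}$. This is polynomial only for fixed $k$, that is, for fixed accuracy.

### 5.2 Local tree search for homogeneous screens

If $D>\log d$, there is a unique $x_\star\in(u,v)$ with $\mathrm{kl}(x_\star,u)-\mathrm{kl}(x_\star,v)=\log d$, since this difference is affine and increasing in $x_\star$. Set
$$I=\mathrm{kl}(x_\star,v),\qquad \gamma=I/\log d.$$
Let $A_U=\bigcup_{j\in U}A_j$. In a homogeneous screen $\mathbb EY_{a,j}=1-Z_{a,j}$, so $\hat N(U)=\sum_a\big(1-\prod_{j\in U}Y_{a,j}\big)$ is unbiased for $|A_U|$. Therefore
$$\hat e(j,U)=2\hat N(U\cup\{j\})-\hat N(U)-\hat N(\{j\})$$
is unbiased for $|A_j\triangle A_U|$.

> **Algorithm 2.**
> 1. Start with the sequence $(j_0)=(i)$.
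> 2. For each sequence $w=(j_0,\dots,j_t)$ with $t<k$, find a set $U_w$ of at most $d$ genes outside $w$ that minimizes $\hat e(j_t,U_w)$. Create the sequences $(w,j)$ for $j\in U_w$.
> 3. Return the union $\hat A$ of $Q(\{j_1,\dots,j_k\},\lceil x_\star k\rceil)$ over all sequences $(j_0,\dots,j_k)$ created.

**Complexity.** The running time is $O(d^knp^d)$.

## 6 Conditions for Recovery

Let $S_t$ be the random walk with i.i.d. steps $\log\ell(\xi)-\log d$, where $\xi\sim\mathrm{Bernoulli}(v)$. Its drift is $D-\log d$. Define
$$\rho_k=\begin{cases}e^{-kI},&D>\log d,\\ \max\big\{1/k,\ \mathbb P(\max_{1\le t\le k}S_t<\log k)\big\},&D=\log d.\end{cases}$$
Then $\rho_k\to0$. At criticality this follows from Donsker's theorem, because the steps are centered and non-degenerate and $\log k=o(\sqrt k)$. Finally, put $b=\sqrt{uv}+\sqrt{(1-u)(1-v)}<1$ and $\lambda=\ell(1)/\ell(0)$.

**Theorem 2 (Finite-sample recovery).** Under Assumption 1 with $D\ge\log d$, Algorithm 1 satisfies $|\hat A\triangle A_i|\le B$ with probability at least $1-\eta$, where
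$$B=\left\lceil\frac{2kd^k\log(2p)+\log\frac2\eta+\frac12\big(d^k+2n\rho_k+\log\frac2\eta\big)\log\lambda}{\log(1/b)}\right\rceil .$$

With $\hat m=n-|\hat A|$, this gives the computable bound $\delta\le B/\hat m$. Replacing $\eta$ by $\eta/p$ makes it hold for all targets at once. We control both kinds of error because, when data are reused, the discarded safe scores may be the largest ones.

**Corollary 1 (Corrected selective conformal).** In the setting of Theorem 2, take $\eta\in(0,\alpha)$. Let $\hat q$ be the $r$-th smallest of $\{R_a:a\notin\hat A\}$, where
$$r=\lceil(1-\alpha+\eta)(\hat m+B+1)\rceil+B.$$
Under Assumption 2, coverage is at least $1-\alpha$. In $\mathcal M_{n,p}$,
$$\mathbb E|F(\hat q)-(1-\alpha)|\le 2\eta+\frac{4B+2}m+\frac2{\sqrt m}.$$

Let $\mathcal E_{n,p}=\inf_{\hat A}\sup\mathbb E|\hat A\triangle A_i|/n$ be the minimax label error. The infimum is over estimators based on $X$, and the supremum is over graphs, targets and screens satisfying Assumption 1.

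**Theorem 3 (Minimax label error).** Suppose $p\ge(2d+1)n$ and $\log p=o(n)$. Then $\mathcal E_{n,p}\to0$ if and only if $D\ge\log d$. If $D>\log d$ and $p=n^{O(1)}$, then
$$n^{-\gamma-o(1)}\le\mathcal E_{n,p}\le n^{-\gamma/(1+\gamma)+o(1)}.$$
The lower bounds hold already for homogeneous screens.

The upper bound comes from $B=n^{1/(1+\gamma)+o(1)}$. So for $\gamma>1$ and polynomial $p$, Corollary 1 attains the oracle rate $O(n^{-1/2})$.

**Proposition 1 (Polynomial time).** For a homogeneous screen with $D>\log d$, Algorithm 2 satisfies
$$|\hat A\triangle A_i|\le C\Big((2d)^k\sqrt{n\log(p/\eta)}+ne^{-kI}\Big)$$
with probability at least $1-\eta$, where $C=C(d,u,v)$.

Balancing the two terms gives an error fraction of order $(\log(p/\eta)/n)^{I/(2I+2\log(2d))}$, in time $O(n^2p^d)$.

**Remark 2 (Comparison with the intersection estimator).** The estimator of Asiaee et al. declares $a\ne i$ safe whenever another row $a'$ has $X_{a',a}=1$ and $X_{a',i}=0$. In a homogeneous screen each row does so independently with probability at least $u(1-v)$. Hence every $a\neq i$ is declared safe with probability at least $1-n(1-u(1-v))^{n-1}$. At fixed error rates, a regime outside its recovery conditions, that estimator tends to pooled calibration.

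## 7 Numerical Illustration

The table evaluates the threshold $d\le e^D$. We ran no simulations.

| False-positive rate $u$ | Power $v$ | $e^D$ | Tolerated in-degrees $d\ge2$ |
|---|---|---|---|
| 0.10 | 0.5 | 1.67 | none |
| 0.05 | 0.5 | 2.29 | 2 |
| 0.05 | 0.8 | 6.73 | up to 6 |
| 0.01 | 0.8 | 24.2 | up to 24 |

With tests of level 5% and power 80%, oracle calibration is attainable uniformly at in-degree 6 and unattainable at in-degree 7.

## 8 Conclusion

A large screen can replace knowledge of the causal graph for every target exactly when each test carries at least $\log d$ nats of information. This is a worst-case statement, and particular graphs can be easier. It requires the intermediate genes to be measured and the errors to be conditionally bounded, which strong batch effects could violate. The constants in $B$ are too large for small screens. The exact exponent in Theorem 3 remains open, as does Theorem 1(b) for $p=O(n^{1+1/d})$.

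# Supplementary Material

We use one tail bound twice. If $N$ is a sum of at most $n$ independent indicators, each with mean at most $\rho$, then $\mathbb Ee^N\le e^{2n\rho}$, so
$$\mathbb P(N>2n\rho+t)\le e^{-t}.\tag{1}$$

## A Proof of Theorem 2

**Step 1 (A good candidate).** A *backward path* of length $t$ is a sequence $w=(j_1,\dots,j_t)$ with $j_t\to\dots\to j_1\to i$ in $G$. There are at most $d^t$ of them, and each consists of distinct genes other than $i$.

If $D>\log d$, let $H^\star$ be the union of $Q(w,\lceil x_\star k\rceil)$ over backward paths of length $k$.

If $D=\log d$, let $H^\star$ be the union, over backward paths of all lengths $1\le t\le k$, of
$$\Big\{a:\prod_{j\in w}\ell(X_{a,j})\ge kd^t\Big\}.$$
The product increases with the number of ones and is below 1 when there are none. Each of these sets is therefore a vote or is empty.

In both cases $H^\star\in\mathcal H$, since $d+\dots+d^k\le2d^k$.

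**Step 2 (Its error in a homogeneous screen).** By transitivity, a safe row has $Z=0$ on every backward path. An affected row at distance at least $k$ from $i$ has $Z=1$ throughout some backward path of length $k$; fix one. Call a safe row *bad* if it passes a vote of $H^\star$. Call such an affected row *bad* if it passes none of the votes on its fixed path or that path's prefixes. We claim that each row is bad with probability at most $\rho_k$.

For $D>\log d$, Chernoff's bound gives $d^ke^{-k\,\mathrm{kl}(x_\star,u)}=e^{-kI}$ for a safe row. It gives $e^{-k\,\mathrm{kl}(x_\star,v)}=e^{-kI}$ for an affected row.

For $D=\log d$, let $T=\min\{t\ge1:S_t\ge\log k\}$. An affected row is bad with probability $\mathbb P(T>k)\le\rho_k$. For a safe row and a path of length $t$, consider the event that this path passes and no shorter prefix does. The likelihood ratio is at least $kd^t$ on this event, so a change of measure bounds its probability by $\mathbb P(T=t)/(kd^t)$. Summing over paths and lengths gives at most $1/k$.

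**Step 3 (Dependent errors).** Reveal the entries of $X$ one at a time. By Assumption 1, each differs from $Z$ with conditional probability at most its homogeneous error rate. We can therefore couple $X$ with a homogeneous screen whose errors include all those of $X$. Adding errors keeps a bad row bad.

Every misclassified row is either bad or one of the fewer than $d^k$ genes at distance less than $k$ from $i$. By (1), with probability at least $1-\eta/2$,
$$|H^\star\triangle A_i|\le d^k+2n\rho_k+\log(2/\eta).\tag{2}$$

**Step 4 (Selection).** Condition on all columns except $i$. This fixes $\mathcal H$. There are at most $k(p-1)^k$ votes and $k(p-1)^k+1\le(2p)^k$, so $\log|\mathcal H|\le2kd^k\log(2p)$. Define
$$\Lambda(H)=\prod_{a\in H\setminus A_i}\ell(X_{a,i})^{1/2}\prod_{a\in A_i\setminus H}\ell(X_{a,i})^{-1/2}.$$
Given all other entries, each factor has mean at most $b$. Successive conditioning gives $\mathbb E\Lambda(H)\le b^{|H\triangle A_i|}$. By Markov's inequality and a union bound, with probability at least $1-\eta/2$,
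$$\Lambda(H)\le\frac{2|\mathcal H|}\eta\,b^{|H\triangle A_i|}\quad\text{for all }H\in\mathcal H.$$
The output $\hat A$ maximizes $\Lambda$, and every factor is at least $\lambda^{-1/2}$. Hence $\Lambda(\hat A)\ge\Lambda(H^\star)\ge\lambda^{-|H^\star\triangle A_i|/2}$. Take logarithms and apply (2). ∎

## B Proofs of Corollary 1 and Theorem 1(a)

Work on the event $|\hat A\triangle A_i|\le B$, where $|\hat m-m|\le B$.

**Coverage.** If $\hat q<\infty$, at least $r-B\ge\lceil(1-\alpha+\eta)(m+1)\rceil$ safe scores are at most $\hat q$. So $\hat q$ is at least the oracle half-width at level $\alpha-\eta$. That half-width has coverage at least $1-\alpha+\eta$ by exchangeability, and the event fails with probability at most $\eta$.

**Efficiency.** Let $F_m$ be the empirical distribution of the safe scores. We have $0\le r-(1-\alpha+\eta)m\le3B+2$. If $r\le\hat m$, then $mF_m(\hat q)\ge r-B$ and $mF_m(\hat q-)\le r+B$. Since $F$ is continuous,
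$$|F(\hat q)-(1-\alpha)|\le\eta+\frac{4B+2}m+\|F_m-F\|_\infty .$$
If $r>\hat m$, then $r>m-B$ forces $\alpha\le\eta+(4B+2)/m$, so the same bound holds with $F(\hat q)=1$. The inequality $\mathbb P(\|F_m-F\|_\infty>t)\le2e^{-2mt^2}$ (Massart, 1990) gives $\mathbb E\|F_m-F\|_\infty\le2/\sqrt m$. The complementary event adds at most $\eta$. This proves the corollary.

For Theorem 1(a), take $\eta=\alpha/(2n)$ and let $k\to\infty$ slowly enough that $kd^k\log p=o(n)$. Then $B=o(n)$. ∎

## C Proof of Proposition 1

**Step 1 (Local errors).** By Hoeffding's inequality and a union bound, with probability at least $1-\eta/2$ every $\hat e(j,U)$ with $|U|\le d$ is within $\Delta=C'\sqrt{n\log(p/\eta)}$ of its mean. Here $C'=C'(d,u,v)$.

Fix a created sequence $w=(j_0,\dots,j_t)$ with $t<k$. For $s\le t$, let $e_s=|A_{j_s}\triangle A_{U_{(j_0,\dots,j_s)}}|$. Among the genes of $w$ that are ancestors of $j_t$, including $j_t$, let $j_h$ come first in a topological order of $G$. No parent of $j_h$ lies in $w$, so its parent set is a candidate for $U_w$.

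Now $A_{\mathrm{Pa}(j_h)}=A_{j_h}\setminus\{j_h\}\subseteq A_{j_t}$, and
$$|A_{j_t}\setminus A_{j_h}|\le\sum_{s=h}^{t-1}|A_{j_{s+1}}\setminus A_{j_s}|\le\sum_{s<t}e_s .$$
Hence $e_t\le2\Delta+1+\sum_{s<t}e_s$. By induction, $e_t\le2^t(2\Delta+1)$.

**Step 2 (Regular rows).** Call a row *regular* for a tree of sequences if it lies in none of the sets $A_{j_t}\triangle A_{U_w}$. By Step 1, at most $(2d)^k(2\Delta+1)$ rows are irregular for the computed tree.

A regular safe row has $Z=0$ throughout the tree. A regular affected row has $Z=1$ along some branch of depth $k$. For a fixed tree, the Chernoff bounds in Appendix A thus show that regular rows are misclassified independently, each with probability at most $e^{-kI}$.

There are at most $(p+1)^{2d^k}$ trees. By (1), with probability at least $1-\eta/2$, each of them misclassifies at most
$$2ne^{-kI}+2d^k\log(p+1)+\log(2/\eta)$$
regular rows. Adding the irregular rows proves the claim when $\log(p/\eta)\le n$. Otherwise the claim is trivial. ∎

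## D Two Lemmas on Trees

Let $\mathcal T$ be the complete $d$-ary tree with levels $0,\dots,k$, directed toward its root $i$. It has fewer than $2d^k$ nodes. A *branch* $w$ is the set of $k+1$ nodes from a leaf to the root.

On $\{0,1\}^{\mathcal T}$, let $P_0$ have i.i.d. Bernoulli$(u)$ coordinates. Let $P_w$ be the same product law with Bernoulli$(v)$ on $w$. Define
$$W(x)=d^{-k}\sum_w\prod_{j\in w}\ell(x_j),\qquad\text{so that}\qquad d^{-k}\sum_wP_w=WP_0 .$$
By symmetry, for every $w$,
$$\omega_k:=\mathbb E_0\frac W{1+W}=\mathbb E_w\frac1{1+W},\qquad \mathbb E_w\frac1W=1.$$

The first lemma is a standard spine estimate, included for completeness.

**Lemma 1 (Overlap).** If $D<\log d$, then $\inf_{k\ge0}\omega_k>0$. If $D>\log d$, then $\omega_k\ge e^{-kI-o(k)}$.

*Proof.* Under $P_w$, the entries on $w$, read from the root, generate the walk $S_t$. At most $d^{k+1-t}$ branches share exactly $t$ nodes with $w$. Given the entries on $w$, the product along each such branch has mean $d^te^{S_t}$. By conditional Jensen,
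$$\omega_k\ge\mathbb E\Big[\Big(1+d\sum_{t=1}^{k+1}e^{S_t}\Big)^{-1}\Big].$$
If $D<\log d$, the drift is negative and $\sum_{t\ge1}e^{S_t}<\infty$ almost surely. This proves the first claim.

For the second, suppose $S_{k+1}\le0$. Rotating the steps to start just after a maximum of $S_0,\dots,S_{k+1}$ makes all partial sums nonpositive. Hence
$$\omega_k\ge\frac{\mathbb P(\max_{t\le k+1}S_t\le0)}{1+d(k+1)}\ge\frac{\mathbb P(S_{k+1}\le0)}{(k+1)(1+d(k+1))}.$$
The last numerator is $\mathbb P(\mathrm{Bin}(k+1,v)\le x_\star(k+1))=e^{-kI-o(k)}$, by Stirling's formula. ∎

The second lemma lets an affected row imitate a safe row while respecting Assumption 1.

**Lemma 2 (A smooth majorant of bounded mass).** Let $D<\log d$ and $\sigma>0$. With $|x-y|$ denoting Hamming distance, put
$$g(x)=\max_y\frac{e^{-\sigma|x-y|}}{W(y)}.$$
Then $g\ge1/W$, and changing one coordinate changes $\log g$ by at most $\sigma$. Moreover, $C_k=\mathbb E_wg$ does not depend on $w$, and $\sup_kC_k<\infty$.

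*Proof.* Only the last assertion needs an argument. Let $c=\frac12\inf_k\omega_k$. Since $2c\le\mathbb E_0\min(W,1)\le c+P_0(W\ge c)$, we have $P_0(W\ge c)\ge c$ at every depth.

For a node $z$, let $W_z$ be the function $W$ of the subtree rooted at $z$. Under $P_w$, the variables $W_z$ on a given level are independent. Each is at least $c$ with probability at least $c$, because $W_z$ is increasing and $v>u$.

Call level $h$ *deficient* for $x$ if fewer than $cd^h/2$ of its nodes have $W_z(x)\ge c$. By Chernoff's bound this has probability at most $e^{-cd^h/8}$. Let $J(x)$ be one more than the largest deficient level, or $0$ if there is none.

Let $|x-y|=s$. Let $h_s$ be the least $h\ge0$ with $cd^h/4\ge s$, and put $h=\max(J(x),h_s)$. Suppose $h\le k$. At most $s$ subtrees at level $h$ are changed, so at least $cd^h/4$ of them have $W_z(y)\ge c$. Each enters $W(y)$ with weight at least $d^{-h}\ell(0)^h$. Therefore
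$$W(y)\ge\tfrac14c^2\,\ell(0)^h .$$
This also holds if $h>k$, since $W\ge\ell(0)^{k+1}$ everywhere.

With $\theta=1/\ell(0)>1$, we obtain
$$g(x)\le\frac4{c^2}\,\theta^{J(x)}\sup_{s\ge0}e^{-\sigma s}\theta^{h_s}.$$
The supremum is finite because $\theta^{h_s}$ grows polynomially in $s$. Finally, $\mathbb E_w\theta^J\le1+\sum_{h\ge0}\theta^{h+1}e^{-cd^h/8}$, which is finite and independent of $k$. ∎

In the lower bounds below, $G$ consists of $\mathcal T$, the $n$ calibration genes and isolated genes, one of which is the test intervention. Each calibration gene is either isolated or *attached* by one edge to the leaf of a branch $w$. An attached row has $Z=1$ on $w$ and $Z=0$ on the rest of $\mathcal T$.

Columns outside $\mathcal T$ have $Z_{a,j}=\mathbf 1\{a=j\}$ whatever the attachments. We give them independent homogeneous noise, so they carry no information and can be ignored.

## E Proof of Theorem 3

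**Upper bounds.** Apply Theorem 2 with $\eta=1/n$. A slowly growing $k$ gives consistency. For the rate, choose $d^k\asymp n^{1/(1+\gamma)}$ and use $\rho_k=d^{-\gamma k}$.

**Lower bounds.** Take $n\le d^k<dn$ and a homogeneous screen. Independently leave each calibration gene isolated with probability $1/2$, and otherwise attach it to a uniform leaf. Condition on no leaf having more than $d$ parents.

Fix a row $a$ and reveal the attachments of all other rows. Their entries then carry no further information about $a$. At most $n/d$ leaves are full, so a fraction $f\ge1/2$ of branches remain available. Row $a$ is isolated with relative weight $1$, and attached to each available branch with relative weight $d^{-k}$.

Let $W'$ be the part of the sum $W$ over available branches. The Bayes error for $Z_{a,i}$ is
$$\frac{\mathbb E_0\min(1,W')}{1+f}\ge\frac1{1+f}\,\mathbb E_0\frac{W'}{1+W}=\frac{f\omega_k}{1+f}\ge\frac{\omega_k}3 .$$
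Average over $a$ and apply Lemma 1. ∎

## F Proof of Theorem 1(b)

Take the largest $k$ with $2d^k+n+1\le p$. Call a score *low* if it is drawn uniformly from $[0,1]$, and *high* if it is drawn uniformly from $[M,M+1]$.

We construct two priors on models, indexed by $\pm$, with these properties:

- Rows are i.i.d., and the law of the observed data is the same under both priors.
- A row is safe with probability at least a constant greater than $\pi_0$. Otherwise it is attached to a uniform leaf.
- In each model, safe scores are i.i.d. from $F_\pm$, which is high with probability $\alpha\pm\zeta$ and low otherwise. Here $\zeta\ge\zeta_0>0$, with $\zeta_0$ independent of $n$ and $M$.

**Step 1 (Homogeneous screens).** Fix $s\ge1$ with $s/(s+1)>\pi_0$, and put $\beta=\frac12\min(\alpha,1-\alpha)$. A row is safe with probability $s/(s+1)$. Its entries $x$ have law $P_0$ if it is safe, and $P_w$ if it is attached to $w$. Given $x$, its score is high with probability
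$$\alpha\pm\frac\beta s\cdot\frac{W(x)}{1+W(x)}\quad\text{if safe},\qquad\quad\alpha\mp\frac\beta{1+W(x)}\quad\text{if affected},$$
and low otherwise.

Safe and affected rows give $x$ the masses $sP_0(x)/(s+1)$ and $W(x)P_0(x)/(s+1)$. The two perturbations therefore cancel: under either prior, a row with entries $x$ is high with probability $\alpha$. Here $\zeta=\beta\omega_k/s$, which is bounded below by Lemma 1.

**Step 2 (Scores independent of the screen).** Choose $0<u'<u$ and $v<v'<1$ with $\mathrm{kl}(v',u')<\log d$. Choose $\sigma>0$ such that
$$e^{2\sigma}\frac{u'}{1-u'}\le\frac u{1-u},\qquad e^{-2\sigma}\frac{v'}{1-v'}\ge\frac v{1-v}.$$
In this step, define $P_0,P_w,W,g,C_k$ using $(u',v')$. Put $\kappa=e^\sigma-1$ and
$$g_1=g+\kappa/W,\qquad g_2=g .$$
Since $g\le g_1\le e^\sigma g$, changing one coordinate changes $\log g_1$ or $\log g_2$ by at most $2\sigma$. Consider the probability laws
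$$Q_{w,1}=\frac{g_1P_w}{C_k+\kappa},\qquad Q_{w,2}=\frac{g_2P_w}{C_k}.$$
Under either law, the odds of a coordinate given all the others are within a factor $e^{2\sigma}$ of its odds under $P_w$. Both laws thus satisfy Assumption 1 for a row attached to $w$, and $P_0$ satisfies it for a safe row.

Independently give each row one of three types, with weights $s$, $C_k+\kappa$ and $C_k$. Type 0 is safe and has law $P_0$. Type $t\in\{1,2\}$ is attached to a uniform branch $w$ and has law $Q_{w,t}$. Up to a common normalization, the three types give $x$ the masses
$$sP_0(x),\qquad\big(g(x)W(x)+\kappa\big)P_0(x),\qquad g(x)W(x)P_0(x).$$
By Lemma 2, we can fix $s$ so large that $s/(s+2\sup_kC_k+\kappa)>\pi_0$ and $\zeta:=\kappa/(2s)<\min(\alpha,1-\alpha)$.

Types and attachments are parameters of the model. Given them, draw the scores independently of each other and of the screen. Safe scores follow $F_\pm$. Under the prior $+$, type 1 is low and type 2 is high. Under the prior $-$, these are exchanged.

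The marginal law of $x$ is the same under both priors. So is the mass of the pair $(x,\text{high})$, because
$$s(\alpha+\zeta)+gW=s(\alpha-\zeta)+gW+\kappa .$$

**Step 3 (The priors lie almost entirely in the class).** The probability that some leaf receives more than $d$ parents is at most
$$d^k\binom n{d+1}d^{-k(d+1)}\le\big(n^{1+1/d}/d^k\big)^d\to0 .$$
Also $m\ge\pi_0n$ with probability tending to one. Each prior therefore puts mass $1-o(1)$ on the relevant subclass of $\mathcal M_{n,p}$.

**Step 4 (Combining).** Any $\hat q$ has the same law under the two priors. We have $F_+(t)\le1-\alpha-\zeta$ for $t\le M$, and $F_-(t)\ge1-\alpha+\zeta$ for $t\ge1$. Hence, for every $t$,
$$|F_+(t)-(1-\alpha)|+|F_-(t)-(1-\alpha)|\ge\zeta .$$
Taking expectations at $t=\hat q$ gives $\mathcal R_{n,p}\ge\zeta_0/2-o(1)$.

Now suppose that $\hat q$ has coverage at least $1-\alpha$ throughout the subclass. Under the prior $+$,
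$$1-\alpha-o(1)\le\mathbb EF_+(\hat q)\le1-\alpha-\zeta+\mathbb P(\hat q\ge M).$$
Thus $\mathbb P(\hat q\ge M)\ge\zeta_0-o(1)$, and the same holds under the prior $-$.

Under the prior $-$, safe scores are low with probability $1-\alpha+\zeta$, so $\hat q^{\rm oracle}\le1$ with probability tending to one. By Step 3, some model in the subclass has $\mathbb P(\hat q\ge M\hat q^{\rm oracle})\ge\zeta_0-o(1)$. ∎
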